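# Model Selection for Off-policy Evaluation under Gaussian Noise of Unknown Level: A New Selector and the Optimal Rate Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting among candidate Q-functions from holdout data is intractable in general under the standard concentrability assumption. Existing model-free selectors therefore need coverage conditions of their own. We study systems with deterministic rewards, an arbitrary unknown drift, and additive $d$-dimensional Gaussian noise whose covariance is known only up to scale. We give a hyperparameter-free selector that evaluates the candidates at perturbed next states and needs only realizability and single-policy concentrability. For fixed $d$, its error is $n^{-1/8+o(1)}$. Its sample complexity depends on the dimension through $\exp(O(d^{1/3}L^{2/3}))$, where $L$ is logarithmic in the horizon, concentrability and inverse accuracy.

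We prove three lower bounds. (1) No estimator improves the exponent $1/8$ while remaining polynomial in the horizon and concentrability. (2) For estimators that evaluate the candidates non-adaptively, and for $\log d\le L\le cd$, samples and evaluations together must number $\exp(\Omega(d^{1/3}L^{2/3}))$. (3) If the covariance may be either of two positive definite matrices that are incomparable in the Loewner order, then exponentially many samples in the horizon are needed.

## 1 Introduction

Off-policy evaluation (OPE) is used to tune offline reinforcement learning (RL) algorithms, but OPE methods need tuning too. Liu et al. [1] formulate this as a selection problem. Several OPE runs produce candidate Q-functions, and a *selector* with no hyperparameters must pick one using holdout transitions.

Their results show a gap between two settings. Given candidate simulators that include the true one, selection is possible under the standard concentrability coefficient. Given only Q-functions, their LSTD-Tournament needs certain moment matrices to be well conditioned. Other model-free selectors need aggregated concentrability [2, 3], or else coercivity or an accurate occupancy ratio [4]. For general MDPs, some extra condition is unavoidable even with two candidates [3, 5].

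The experiments in [1] suggest a class between these extremes. Their environments are deterministic physics perturbed by Gaussian noise. Both the physics and the noise level are uncertain, and uncertainty about the noise level is what defeats the naive prediction loss. This leads to our question: **if the drift is arbitrary and the noise is Gaussian of unknown level, can we select a Q-function under standard coverage, and at what cost?**

Let $H$ be the effective horizon, $C^\pi$ the concentrability coefficient, and $m$ the number of candidates. Our contributions are as follows.

1. **New model-free selector (Section 3).** Assume deterministic rewards, additive Gaussian noise with covariance known up to scale, and one correct candidate. Our selector, *First-Crossing*, has error at most $\varepsilon V_{\max}$ with probability $1-\delta$ once
$$n\gtrsim \Big(\frac{C^\pi H^2}{\varepsilon^2}\Big)^4 e^{O(d^{1/3}L^{2/3})}\log\frac{mn}{\delta},\qquad L=\log\frac{6C^\pi H^2}{\varepsilon^2}.$$
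The scale may be zero or anywhere in $[e^{-n},e^n]$. The drift and the candidates need no regularity beyond measurability.

2. **Optimal rate exponent (Section 4.1).** No estimator achieves sample complexity $\mathrm{poly}(C^\pi,H)\,\varepsilon^{-8+c}$ for any $c>0$. This holds in every dimension, even with full knowledge of the candidates.

3. **The cost of dimension (Section 4.2).** Consider estimators that fix their evaluation points before seeing any Q-value, as in the Q-caching protocol of [1]. For $\log d\le L\le cd$, their worst-case total number of samples and evaluations is $\exp(\Theta(d^{1/3}L^{2/3}))$.

4. **What must be known about the noise (Section 4.3).** Fix a finite list of possible positive definite covariances. Polynomial sample complexity is achievable if and only if the list is totally ordered in the Loewner order.

## 2 Preliminaries and Model Selection Problem

**Markov Decision Process.** We use the notation of [1]. An MDP $(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ has deterministic rewards in $[0,R_{\max}]$. Let $H=1/(1-\gamma)$ and $V_{\max}=HR_{\max}$. The target policy $\pi$ has return $J(\pi)$, Q-function $Q^\pi$, Bellman operator $\mathcal T^\pi$, and normalized discounted occupancy $d^\pi$. We write $Q(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}Q(s,a)$.

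**Off-policy Evaluation.** The dataset $\mathcal D$ has $n$ i.i.d. tuples $(s,a,r,s')$, with $(s,a)$ drawn from an unknown distribution $\mu$. We write $\mathbb E_{\mathcal D}$ for the empirical mean. Coverage is measured by
$$C^\pi=\mathbb E_\mu[(d^\pi/\mu)^2]\ \le\ C^\pi_\infty=\|d^\pi/\mu\|_\infty .$$

**Model Selection.** We are given measurable candidates $Q_1,\dots,Q_m$ with values in $[0,V_{\max}]$, independent of $\mathcal D$. They can be evaluated at any state-action pair. Define the normalized Bellman error
$$\mathcal E(Q)=\mathbb E_\mu[(Q-\mathcal T^\pi Q)^2]/V_{\max}^2 .$$
Telescoping gives $J(\pi)-\mathbb E_{d_0}Q(s,\pi)=H\,\mathbb E_{d^\pi}[\mathcal T^\pi Q-Q]$. By Cauchy–Schwarz,
$$|J(\pi)-\mathbb E_{d_0}Q(s,\pi)|\le HV_{\max}\sqrt{C^\pi\mathcal E(Q)}.\tag{1}$$

**Noise Model.** A state is a pair $s=(z,x)\in\mathcal Z\times\mathbb R^d$, where $z$ collects the noise-free coordinates. For $y\in\mathbb R^d$, write $s+y=(z,x+y)$. We assume throughout that
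$$s'=F(s,a)+\xi,\qquad \xi\sim N(0,\Sigma^\star).\tag{2}$$
The drift $F:\mathcal S\times\mathcal A\to\mathcal S$ is an arbitrary unknown measurable map. In particular, it need not be learnable from any finite sample.

## 3 New Model-Free Selector

### 3.1 Challenges of Model-free Selection

Let
$$\Delta_i(s,a,s')=\big(Q_i(s,a)-R(s,a)-\gamma Q_i(s',\pi)\big)/V_{\max}\in[-1,1].$$
Averaging $\Delta_i^2$ overestimates $\mathcal E(Q_i)$ by a conditional variance. Multiplying the TD errors at two independent next states would remove this bias, but the data contain only one next state. This is the double-sampling problem [6].

If the noise law is known, the classical remedy from measurement-error statistics is deconvolution [7, 8]. Two difficulties remain. First, a direct deconvolution has a cost exponential in $d$. Second, our noise law is not known. Standard normal next states could come from a constant drift with unit noise, or from an erratic drift with no noise. If no state repeats, the data cannot separate these explanations, although they assign different Bellman errors to the same candidate.

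Our first result addresses the dimension. All proofs are in Appendix B.

**Theorem 1.** *There is an absolute constant $c_1>0$ with the following property. For every $d\ge1$ and $\alpha\in(0,1/e]$, there is a random triple $(W,Y_1,Y_2)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$ with*
$$|W|\le\Lambda(\alpha):=\alpha^{-1}\exp\big(c_1d^{1/3}\log^{2/3}(1/\alpha)\big)$$
*such that, for an independent $Z\sim N(0,I_d)$ and every measurable $f:\mathbb R^d\to[-1,1]$,*
$$\big|\mathbb E[Wf(Z+Y_1)f(Z+Y_2)]-(\mathbb Ef(Z))^2\big|\le\alpha .$$

The construction is explicit. In high dimension, small opposite perturbations of $Z$ give two samples with correlation about $1-t$ and slightly too much variance. Removing the excess variance costs a factor $e^{O(dt^2)}$. Extrapolating to correlation zero costs $e^{O(\log(1/\alpha)/t)}$. The cube root comes from balancing the two.

### 3.2 First-Crossing

For the second difficulty we use an asymmetry. If we remove *too little* noise, the resulting loss is still an upper bound on the Bellman error of every candidate. If we remove the right amount, the loss of $Q^\pi$ vanishes. So we can remove increasing amounts and stop as soon as some candidate fits. We need not find the true level, provided we stop before passing it.

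The selector takes a chain of covariances $\Sigma_1\preceq\dots\preceq\Sigma_G$ and a tolerance $\alpha$. Corollary 1 sets both automatically.

1. Attach an independent triple $(W,Y_1,Y_2)$ from Theorem 1 to each data point.
2. Compute
$$\widehat{\mathcal L}(i,k)=\mathbb E_{\mathcal D}\big[W\,\Delta_i(s,a,s'+\Sigma_k^{1/2}Y_1)\,\Delta_i(s,a,s'+\Sigma_k^{1/2}Y_2)\big].$$
3. Find the smallest $k$ with $\min_i\widehat{\mathcal L}(i,k)\le4\alpha$, and return a minimizing candidate $\widehat Q$. If there is no such $k$, return any candidate.

**Theorem 2.** *Assume (2). Suppose that $(1-\alpha)\Sigma^\star\preceq\Sigma_{k^\star}\preceq\Sigma^\star$ for some unknown $k^\star$, and that $\min_i\mathcal E(Q_i)\le\alpha$. If*
$$n\ge2\alpha^{-2}\Lambda(\alpha)^2\log(2mG/\delta),$$
*then with probability at least $1-\delta$,*
$$\mathcal E(\widehat Q)\le6\alpha\qquad\text{and}\qquad|J(\pi)-\mathbb E_{d_0}\widehat Q(s,\pi)|\le HV_{\max}\sqrt{6C^\pi\alpha}.$$

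**Corollary 1.** *Assume (2) with $\Sigma^\star=\sigma^2\Sigma_0$, where $\Sigma_0$ is known and $\sigma\in\{0\}\cup[e^{-n},e^n]$ is unknown. Suppose $Q^\pi\in\{Q_i\}$. Run First-Crossing on the chain consisting of $0$ and $(1-1/n)^j\Sigma_0$ for $|j|\le2n^2$. Use the smallest $\alpha\in(0,1/e]$ with $n\ge2\alpha^{-2}\Lambda(\alpha)^2\log(12mn^2/\delta)$.*

*For any $\varepsilon\in(0,1]$, the OPE error is at most $\varepsilon V_{\max}$ with probability at least $1-\delta$ whenever*
$$n\ge2\Big(\frac{6C^\pi H^2}{\varepsilon^2}\Big)^4e^{2c_1d^{1/3}L^{2/3}}\log\frac{12mn^2}{\delta},\qquad L=\log\frac{6C^\pi H^2}{\varepsilon^2}.$$

The selector does not use $\sigma$, $C^\pi$ or $\varepsilon$.

**Comparison to Existing Selectors.** BVFT [2] and LSTD-Tournament [1] have rates $n^{-1/4}$ and $n^{-1/2}$. They apply to general MDPs, under their own coverage conditions. Corollary 1 has a slower rate, but it uses the same $C^\pi$ as the regression-based selector of [1], which needs the true simulator among its candidates. Theorem 3 shows that the slower rate is unavoidable under our assumptions.

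**Variants.** Three extensions follow from the same proof.

- *State-dependent noise.* In Theorem 2, $\Sigma^\star$ and the $\Sigma_k$ may depend on $(s,a)$, provided the order relations hold everywhere with a common $k^\star$.
- *Single rollouts.* Each Q-value in $\widehat{\mathcal L}$ may be replaced by an independent unbiased estimate in $[0,V_{\max}]$. The mean of a summand and the bound on its size are unchanged.
- *Policy optimization.* Replace $Q_i(s',\pi)$ by $\max_{a'}Q_i(s',a')$ and suppose $Q^\star$ is a candidate. Theorem 2 then bounds the error for the optimality operator $\mathcal T$. By telescoping as in [9], the greedy policy $\hat\pi$ satisfies
$$J(\pi^\star)-J(\hat\pi)\le H(\mathbb E_{d^{\pi^\star}}-\mathbb E_{d^{\hat\pi}})[\mathcal T\widehat Q-\widehat Q]\le2HV_{\max}\sqrt{6\alpha\sup\nolimits_\pi C^\pi}.$$

## 4 Lower Bounds

Every instance in this section satisfies (2). It has one action, $R_{\max}=1$, and two candidates, one of which is $Q^\pi$. An estimator may be randomized and may output any number. It knows $R$, $\gamma$, $d_0$ and the family of instances, but not $F$ or $\mu$. It *fails at accuracy $\varepsilon$* if, on some instance of the family, its error exceeds $\varepsilon V_{\max}$ with probability at least $1/3$.

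### 4.1 The Rate

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for every $d\ge1$ and all sufficiently small $\varepsilon$. There is a family with*
$$\Sigma^\star=\sigma^2I,\quad\sigma^2\in[1,2],\qquad H\le C\log(1/\varepsilon),\qquad C^\pi_\infty\le C\log^3(1/\varepsilon),$$
*on which every estimator fails at accuracy $\varepsilon$ if*
$$n\le\varepsilon^{-8}e^{-C\sqrt{\log(1/\varepsilon)}}.$$
*The two candidates are the same throughout the family and are fully known to the estimator. Only two values of $\sigma$ occur.*

Together with Corollary 1, this shows that $8$ is the infimum of the exponents $p$ for which sample complexity $\mathrm{poly}(C^\pi,H)\,\varepsilon^{-p}$ is achievable in fixed dimension.

### 4.2 The Dimension

Call an estimator *non-adaptive* if it accesses the candidates only as follows. It sees $\mathcal D$, chooses a list of evaluation points, and then receives the candidates' values at those points. BVFT, LSTD-Tournament and First-Crossing are all non-adaptive.

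**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds for all positive integers $d,L$ with $\log d\le L\le cd$. There are an accuracy $\varepsilon\ge e^{-CL}$ and a family with $\Sigma^\star=I_d$ and $H,C^\pi_\infty\le e^{CL}$, on which every non-adaptive estimator with $n$ samples and $n_{\rm ev}$ evaluations fails at accuracy $\varepsilon$ if*
$$n+n_{\rm ev}\le\exp(c\,d^{1/3}L^{2/3}).$$

For such parameters, Theorem 2 with $G=1$ uses $\exp(O(d^{1/3}L^{2/3}))$ samples and evaluations at constant confidence. The bounds match up to the constant in the exponent.

### 4.3 The Order of the Covariances

**Theorem 5.** *Let $\Sigma^{(1)}$ and $\Sigma^{(2)}$ be positive definite and incomparable in the Loewner order. There are $c,C>0$, depending only on these matrices, such that the following holds for every large even $H$. There is a family with horizon $H$, $\Sigma^\star\in\{\Sigma^{(1)},\Sigma^{(2)}\}$ and $C^\pi_\infty\le CH^3$, on which every estimator with $n\le e^{cH}$ fails at accuracy $c/H^2$. The candidates are fully known.*

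Conversely, Theorem 2 applies to every totally ordered list that contains $\Sigma^\star$. So for a fixed finite list of positive definite covariances, sample complexity polynomial in $(C^\pi,H,1/\varepsilon,\log m)$ is achievable under realizability exactly when the list is a chain.

## 5 Limitations, Future Directions, and Conclusion

Under additive Gaussian noise of unknown level, Q-functions can be selected with standard coverage, without simulators or helper classes. The optimal rate exponent in fixed dimension is $1/8$. Two kinds of limitation remain.

**Scope of the Model.** We need deterministic rewards, and noise added to the observed state. In the Hopper experiments of [1], the noise is a force that passes through the physics engine, so (2) only idealizes that benchmark. Our constants are not optimized, and we report no experiments.

**Scope of the Lower Bounds.** Theorem 3 uses two noise levels, so it does not determine the OPE rate for known noise. It also does not establish the optimal powers of $H$ and $C^\pi$. Theorem 4 counts evaluations and covers only non-adaptive estimators. We do not determine the dependence on $d$ under adaptive or unlimited access to the candidates.

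## Appendix A Other Related Works

**Coverage and Double Sampling.** Amortila et al. [10] identify a coverage parameter for LSTDQ that unifies earlier ones. Repeated sampling at the same state makes realizability sufficient under concentrability; see [11] for sharp horizon dependence. Zhu and Ying [12] approximate a second sample using the next increment of a trajectory, which requires slowly varying dynamics. Ren et al. [13] exploit Gaussian noise when the drift belongs to a learnable class.

**Sources of the Upper-Bound Techniques.** Opposite Gaussian perturbations are used for data splitting in [14]. Adding noise and extrapolating backwards is the SIMEX method [8]. Signed kernels acting on one Gaussian observation appear in [15]. The exponent $d^{1/3}L^{2/3}$ arises from a similar balance in noisy population recovery [16, 17]. Our extrapolating polynomial follows the small-error approximation of OR [18]. The stopping rule is related to Lindsay's estimate of the common variance of a finite normal mixture, which takes the first root of a moment determinant [19].

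**Sources of the Lower-Bound Techniques.** Hiding the relevant states in a large random set is due to Foster et al. [5]. Amplifying the effect over the horizon follows Jia et al. [3]. Moment matching by quadrature is standard for Gaussian mixtures [20]. The difficulty of producing a distant second sample from one high-dimensional noisy sample has been exploited in cryptography [21].

## Appendix B Proofs

We use Mehler's formula in the following form. Let $|f|\le1$, and let $Z_1,Z_2$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. Then
$$\mathbb Ef(Z_1)f(Z_2)=\sum_{K\ge0}\omega_K\varrho^K,\qquad \omega_K\ge0,\quad\sum_K\omega_K\le1,\quad \omega_0=(\mathbb Ef(Z_1))^2,\tag{3}$$
where the weights $\omega_K$ depend only on $f$.

### B.1 Proof of Theorem 1

Put $L=\log(1/\alpha)\ge1$ and $\Gamma=d^{1/3}L^{2/3}$. We construct a signed measure $\nu$ on $\mathbb R^d\times\mathbb R^d$ with total variation $\|\nu\|\le\Lambda(\alpha)$ such that
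$$\Big|\int\mathbb E[f(Z+y_1)f(Z+y_2)]\,d\nu-\omega_0\Big|\le\alpha.$$
It then suffices to draw $(Y_1,Y_2)\sim|\nu|/\|\nu\|$ and set $W=\|\nu\|\frac{d\nu}{d|\nu|}(Y_1,Y_2)$.

For complex $A$ with $\operatorname{Re}A>0$, let $\varphi_A(x)=(2\pi A)^{-d/2}e^{-|x|^2/(2A)}$. The map $A\mapsto\varphi_A$ is analytic with values in $L^1(\mathbb R^d)$. It satisfies $\varphi_A*\varphi_B=\varphi_{A+B}$ and
$$\|\varphi_A\|_1=\Big(\frac{|A|}{\operatorname{Re}A}\Big)^{d/2}\le\exp\frac{d(\operatorname{Im}A)^2}{4(\operatorname{Re}A)^2}.\tag{4}$$

For $\beta\in[0,1/2]$, define $\Phi_\beta(x)=\mathbb E[f(x+\sqrt\beta Z)f(x-\sqrt\beta Z)]$, so that $|\Phi_\beta|\le1$. By (3),
$$\int\Phi_\beta\,\varphi_{1-\beta}=\sum_K\omega_K(1-2\beta)^K.\tag{5}$$
For a signed measure $\chi$ on $\mathbb R^d$, let $\nu_{\beta,\chi}$ be the image of $\chi\otimes N(0,I)$ under $(y,z)\mapsto(y+\sqrt\beta z,\,y-\sqrt\beta z)$. Then $\|\nu_{\beta,\chi}\|\le\|\chi\|$ and
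$$\int\mathbb E[f(Z+y_1)f(Z+y_2)]\,d\nu_{\beta,\chi}=\int\Phi_\beta\,(\chi*\varphi_1).\tag{6}$$

**Case 1: $L\ge90^{-3}d$.** By (5) and (6) with $\beta=1/2$, it suffices to find $\chi$ with $\|\chi*\varphi_1-\varphi_{1/2}\|_1\le\alpha$. Set
$$a=\min\{\tfrac14,(d/L)^{1/3}\},\qquad b=d/a^2\ge16,\qquad\tau=\frac{L+b/4}{1/2-a}.$$
For $x\in\{a,1+a\}$, define
$$I(x)=\frac1{2\pi i}\int_{x-i\infty}^{x+i\infty}\frac{e^{\tau(A-1/2)+b(A-1/2)^2}}{A-1/2}\,\varphi_A\,dA.$$
By (4), the integrand decays like $e^{-3b(\operatorname{Im}A)^2/4}$ throughout the strip between the two lines. Cauchy's formula therefore gives $\varphi_{1/2}=I(1+a)-I(a)$.

On both lines $|A-1/2|\ge1/4$, and $\frac4{2\pi}\int e^{-3by^2/4}dy\le1$. Hence
$$\|I(a)\|_1\le e^{-\tau(1/2-a)+b/4}=\alpha.$$
Define $\chi$ by the integral for $I(1+a)$, with $\varphi_{A-1}$ in place of $\varphi_A$. It is real by conjugation symmetry, and $\chi*\varphi_1=I(1+a)$. Using (4) again, together with $\frac{1/2+a}{1/2-a}\le1+8a$, we get
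$$\log\|\chi\|\le\tau(\tfrac12+a)+\tfrac9{16}b\le L+8aL+2b.$$
Here $aL\le\Gamma$ and $b=\max\{16d,\Gamma\}=O(\Gamma)$. So $\|\chi\|\le\alpha^{-1}e^{O(\Gamma)}$.

**Case 2: $L<90^{-3}d$.** Set $t=(L/d)^{1/3}<1/90$ and $h=t^2/L$. Note that $L/t=dt^2=\Gamma\ge L$.

*Extrapolating the correlation.* Let $\mathrm{Ch}_k$ denote the Chebyshev polynomial of degree $k$. Put $K_0=\lceil L\rceil$ and $g_K=1-e^{-hK}$. Since $hK_0\le1$, we have $g_K\ge hK/2$ for $K\le K_0$.

For $1\le K<K_0$, let $k=\lceil g_K^{-1/2}\rceil$ and
$$p_K(x)=\mathrm{Ch}_k\Big(1-\frac{1-\cos(\pi/(2k))}{g_K}(1-x)\Big).$$
The fraction is at most $\pi^2/8<2$, so $|p_K|\le1$ on $[0,1]$. Also $p_K(1)=1$ and $p_K(e^{-hK})=0$.

For the remaining $K$, let $g=g_{K_0}$, $k=\lceil(L+2)/\sqrt g\rceil$, and
$$p(x)=\mathrm{Ch}_k\big(x/(1-g)\big)\big/\mathrm{Ch}_k\big(1/(1-g)\big).$$
Since $1/(1-g)\ge\cosh\sqrt g$, the denominator is at least $e^{L+2}/2$. Thus $|p|\le\alpha/2$ on $[0,1-g]$. Also $|p|\le1$ on $[0,1]$ and $p(1)=1$.

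The product $q=p\prod_{K<K_0}p_K=\sum_{j=0}^rq_jx^j$ satisfies
$$q(1)=1,\qquad|q(e^{-hK})|\le\alpha/2\quad\text{for all }K\ge1.$$
Its degree is
$$r\le\sum_{1\le K<K_0}2\sqrt{\frac2{hK}}+2(L+2)\sqrt{\frac2{hL}}\le17\sqrt{L/h}=17\Gamma.$$
Because $|q|\le1$ on $[0,1]$, Bernstein's growth inequality gives $|q|\le(3+\sqrt{10})^r\le7^r$ on the unit circle. Cauchy's estimates then give $\sum_j|q_j|\le14^r$.

Put $\beta_j=(1-e^{-jh})/2$. Then $\beta_j\le rh/2\le t_1:=9t$. By (5),
$$\Big|\sum_jq_j\int\Phi_{\beta_j}\varphi_{1-\beta_j}-\omega_0\Big|=\Big|\sum_{K\ge1}\omega_Kq(e^{-hK})\Big|\le\alpha/2.\tag{7}$$

*Removing the excess variance.* Fix $\beta\in[0,t_1]$ and an integer $k\ge1$. Let $w_0,\dots,w_k$ be the Lagrange weights that extrapolate from the nodes $u_i=it_1/k$ to the point $-\beta$. Define $\chi_\beta=\sum_iw_iN(0,u_iI)$. Since $\beta+u_i\le2t_1$,
$$\|\chi_\beta\|\le\sum_i\frac{(2k)^k}{i!\,(k-i)!}\le(4e)^k.$$
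Hermite's remainder formula gives
$$\varphi_{1-\beta}-\chi_\beta*\varphi_1=\frac1{2\pi i}\oint_{|\zeta|=5t_1}\frac{\varphi_{1+\zeta}}{\zeta+\beta}\prod_{l=0}^k\frac{-\beta-u_l}{\zeta-u_l}\,d\zeta.$$
Each ratio in the product has modulus at most $1/2$, and $5t_1\le1/2$. By (4), the $L^1$ norm of the remainder is at most $2^{-k}e^{25dt_1^2}$.

Choose $k=O(\Gamma)$ so that $14^r2^{-k}e^{25dt_1^2}\le\alpha/2$, and set $\nu=\sum_jq_j\nu_{\beta_j,\chi_{\beta_j}}$. By (6) and (7), the total error is at most $\alpha$. Finally, $\|\nu\|\le14^r(4e)^k=e^{O(\Gamma)}$. ∎

### B.2 Proof of Theorem 2 and Corollary 1

By Hoeffding's inequality, with probability at least $1-\delta$ every $\widehat{\mathcal L}(i,k)$ is within $\alpha$ of its mean. We work on this event.

**Levels up to $k^\star$ give upper bounds.** For $k\le k^\star$, write $\xi=\xi'+\Sigma_k^{1/2}Z$, where $\xi'\sim N(0,\Sigma^\star-\Sigma_k)$ is independent of $Z$. Condition on $(s,a,\xi')$ and apply Theorem 1 to
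$$f(y)=\Delta_i\big(s,a,F(s,a)+\xi'+\Sigma_k^{1/2}y\big).$$
This gives
$$|\widehat{\mathcal L}(i,k)-\mathcal E_k(Q_i)|\le2\alpha,\qquad \mathcal E_k(Q_i):=\mathbb E\big[(\mathbb E[\Delta_i\mid s,a,\xi'])^2\big].$$
By Jensen's inequality, $\mathcal E_k(Q_i)\ge\mathcal E(Q_i)$.

**Level $k^\star$ is nearly exact.** Since $\Sigma_{k^\star}\succeq(1-\alpha)\Sigma^\star$, we can write $\xi=\xi'+\xi''+\xi'''$ with independent Gaussian terms, where $\xi'+\xi''\sim N(0,\alpha\Sigma^\star)$ and $\xi'''\sim N(0,(1-\alpha)\Sigma^\star)$. Conditioning on $\xi''$ as well can only increase the second moment of the conditional mean. For fixed $(s,a)$, that larger second moment is (3) with $\varrho=\alpha$, which is at most $\omega_0+\alpha$. Hence $\mathcal E_{k^\star}(Q_i)\le\mathcal E(Q_i)+\alpha$.

**Conclusion.** The best candidate has $\widehat{\mathcal L}(i,k^\star)\le4\alpha$, so the selector stops at some $k\le k^\star$. Therefore $\mathcal E(\widehat Q)\le\mathcal E_k(\widehat Q)\le6\alpha$. Now apply (1).

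For the corollary, $G\le6n^2$ and the chosen $\alpha$ is at least $1/n$. The largest grid scale not exceeding $\sigma^2$ therefore satisfies the condition on $k^\star$. The sample-size condition ensures $\alpha\le\varepsilon^2/(6C^\pi H^2)$. ∎

### B.3 A Common Construction for the Lower Bounds

There are two worlds $b\in\{1,2\}$, with positive definite noise covariances $\Sigma^{(b)}$. A **$(\kappa,\rho)$-gadget**, for $\kappa\in(0,2]$ and $\rho\in(0,1)$, specifies in each world the law of a random triple $(\theta,u,\ell)$. Here $\theta\in\mathbb R^d$ and $u,\ell:\mathbb R^d\to\{-1,0,1\}$. Put $\psi_1=u$ and $\psi_2=u+\kappa\ell$. In world $b$, with $\xi\sim N(0,\Sigma^{(b)})$, we require:

- **(G1)** $\mathbb E_\xi\psi_b(\theta+\xi)=0$ almost surely.
- **(G2)** With probability at least $\rho$, the triple is *good*, meaning $\mathbb E_\xi\ell(\theta+\xi)\le-\rho$.

We turn a gadget into an MDP in which the two candidates follow random walks with steps $\psi_1$ and $\psi_2$. The true trajectory uses only good triples, which pull the two walks together. The data use all triples.

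**Types.** Fix an integer $T\ge1$, and let $H=2T+2$ and $\gamma=1-1/H$. A *label* is an integer triple $\lambda=(h,v,j)$ with $0\le h\le T$, $|v|\le h$ and $0\le j\le h+1$. Its two positions are $v_1=v$ and $v_2=v+\kappa j$. It is *final* if $j=0$ or $h=T$. It is *bad* if it is final and $j>0$. Define
$$y_t(v)=\gamma^{-t}\,\frac{5T+v}{40T},$$
which lies in $[0,1]$ for $0\le t\le H$ and $|v|\le5T$.

The *types* are listed below. There is an entry type for each label, a move type for each non-final label, and a pay type for each value that can occur in either world. The number of types is $M=O(T^3)$.

| Type | Value of $Q_i$ | Next type in world $b$ |
|---|---|---|
| start | $y_0(v_i)$ at the label $(0,0,1)$ | entry$(0,0,1)$ |
| entry$(\lambda)$, non-final | $y_{2h+1}(v_i)$ | move$(\lambda)$ |
| move$(\lambda)$ | $y_{2h+2}(v_i+\psi_i(x))$ | entry$(h+1,\,v+u(x),\,j+\ell(x))$ |
| entry$(\lambda)$, final | $y_{2h+1}(v_i)$ | pay$(y_{2h+2}(v_b))$ |
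| pay$(y)$ | $y$ | sink |
| sink | $0$ | sink |

The reward is $y$ at pay$(y)$ and zero elsewhere. We call entry$(\lambda)$ bad if $\lambda$ is bad.

**States.** Each type has $N$ *clusters*, named $1,\dots,N$. We will let $N\to\infty$ with all other parameters fixed. The gadget's law may depend on $N$, but $\kappa$ and $\rho$ may not. A state is $(z,x)$, where $z$ is a cluster.

Each move cluster carries an independent gadget triple. This supplies its center $\theta_z$ and the functions $u,\ell$ used in the table. Every other non-start cluster has an independent center uniform on $[0,N]^d$. Let $P_z=N(\theta_z,\Sigma^{(b)})$, except that $P_z=N(0,I)$ for start clusters. We condition on every move type having at least $\rho N/2$ good clusters, which has probability $1-o(1)$.

**Drift.** We set $F(z,x)=(z',\theta_{z'})$, with $z'$ chosen as follows.

For each non-final $\lambda$, an independent uniform bijection matches the clusters of entry$(\lambda)$ with those of move$(\lambda)$. Each such entry cluster leads to its partner. Call it *admissible* if its partner is good. Clusters of final entry types, pay types and the sink are all admissible.

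Now let $z$ be any cluster other than a non-final entry cluster. Consider each set of $x$ on which the next type is constant. Split it into pieces of equal $P_z$-mass, one for each admissible cluster of that type. Assign the pieces to those clusters by an independent uniform bijection.

Once these choices are made, $F$ is deterministic and (2) holds.

**Initial and Data Distributions.** Under $d_0$, the cluster $z$ is a uniform start cluster and $x\sim P_z$. Put $q=e^{-\rho^2T/2}$. The distribution $\mu$ gives mass $q/M$ to each bad type and divides the rest equally among the other types. Within a type, $z$ is uniform and $x\sim P_z$.

**Lemma 1.** *In world $b$, every realization has $Q^\pi=Q_b$ and $C^\pi_\infty\le2M/\rho$. The returns in the two worlds differ by $\kappa/(40T)$.*

*For fixed $n$, the joint law of the data and the gadget triples is within $o(1)$ in total variation of the following ideal experiment. Tuples are independent. The source type is drawn according to $\mu$, and the next type follows the table. Both cluster names are uniform. The coordinate $x$ of each state is:*

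- *standard normal for a start cluster;*
- *$\theta+\xi$ for a move cluster, using a fresh gadget triple and fresh noise;*
- *uniform on $[0,N]^d$ otherwise.*

*Move clusters absent from the data carry independent triples.*

*Proof.* The Bellman equation for $Q_b$ at non-final entry states is (G1). At all other states it follows from the table and $y_t=\gamma y_{t+1}$. The return is $y_0(0)$ in world 1 and $y_0(\kappa)$ in world 2.

Along the true trajectory, given the current type, the cluster is uniform on a set of at least $\rho N/2$ clusters, and $x\sim P_z$. Every visited move cluster is good. Hoeffding's lemma therefore gives $\mathbb E[e^{\rho\ell}\mid\text{past}]\le e^{-\rho^2/2}$ at each move. Reaching a bad label requires $T$ moves with $\sum\ell\ge0$, so it has probability at most $q$. Bad types have $\mu$-mass $q/M$, and the others have mass at least $1/M$. This gives $C^\pi_\infty\le2M/\rho$.

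For the last claim, fix all triples and centers, and reveal the bijections only as the data require them. A uniform admissible non-final entry cluster can be generated by choosing a uniform good move cluster and revealing its partner. With probability $1-O(n^2/(\rho N))$, no cluster is encountered twice, including these hidden partners. Each revealed name is uniform among the names not yet assigned by the relevant bijection.

Thus the observed names are within $o(1)$ of independent uniform names, uniformly over the fixed triples and centers. The observed clusters consequently carry fresh draws, up to an $o(1)$ error. Finally, adding Gaussian noise to a uniform point of $[0,N]^d$ changes its law by $o(1)$. ∎

In the ideal experiment, each tuple involves at most one move cluster. Apart from the gadget, the worlds differ only in tuples with a bad source. These have probability at most $q$.

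Suppose the estimator's observations in the two worlds have total variation distance at most $1/5$. Then it fails at accuracy
$$\varepsilon=\kappa/(100TH).\tag{8}$$
Indeed, no estimate is within $\varepsilon V_{\max}$ of both returns. The two error probabilities therefore sum to at least $4/5$, and some realization has error probability at least $2/5$.

### B.4 Proof of Theorem 3

Let $K$ be a large even integer, and set
$$\sigma_1^2=1,\qquad\sigma_2^2=1+K^{-2},\qquad\beta=K^{-4},\qquad w_k=e^{k^2/(2K^2)}.$$
Define $S_1(\theta)=\sin K\theta$ and $S_2(\theta)=\sin K\theta-\beta\cos\theta$. Each changes sign between consecutive extrema of $\sin K\theta$. Each therefore has exactly $2K$ zeros on the circle $\mathbb R/2\pi\mathbb Z$, all simple.

We construct priors on these two zero sets that look almost the same after their respective noises are added.

**Step 1: a moment sequence.** We seek a $2K$-periodic sequence $(m_k)$ with $m_0=1$, $m_K=0$, and
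$$(w_{k+K}-w_{k-K})\,m_{k+K}=i\beta\,(w_{k+1}m_{k+1}+w_{k-1}m_{k-1})\tag{9}$$
for $1\le|k|\le K-1$.

In this range, $|w_{k+K}-w_{k-K}|\ge2/K$ and $w_{k\pm1}<2$. So (9) is a fixed-point equation for the $2K-2$ unknown entries. In the supremum norm, the affine map has Lipschitz constant at most $2\beta K\le1/2$ and constant term at most $\beta K/2$. It has a unique solution, and this solution satisfies
$$|m_k|\le\beta K\qquad\text{for }k\not\equiv0\pmod{2K}.$$

The sequences $(\overline{m_{-k}})$ and $((-1)^km_{-k})$ solve the same system; the second uses that $K$ is even. By uniqueness, $m_{-k}=\overline{m_k}$ and $m_1+m_{-1}=0$. In particular, (9) also holds at $k=0$.

**Step 2: two quadrature rules.** On trigonometric polynomials of degree at most $2K-1$, define linear functionals by
$$\mathcal I_1(e^{ik\theta})=m_k,\qquad\mathcal I_2(e^{ik\theta})=w_km_k.$$
For $|k|\le K-1$, we have $\mathcal I_b(e^{ik\theta}S_b)=0$. For $b=1$ this follows from periodicity, and for $b=2$ it is (9).

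A trigonometric polynomial of degree at most $2K-1$ that vanishes on the zeros of $S_b$ equals $S_b$ times one of degree at most $K-1$. Hence $\mathcal I_b$ is a linear combination of evaluations at those zeros.

The coefficients of this combination are positive. To see this, consider the $2K\times2K$ Hermitian Toeplitz matrix $(\mathcal I_b(e^{i(j-l)\theta}))_{j,l}$. Its diagonal is $1$, and its off-diagonal absolute row sums are at most $2e^2\beta K^2<1$. It is therefore positive definite. So $\mathcal I_b(|p(e^{i\theta})|^2)>0$ for every nonzero algebraic polynomial $p$ of degree at most $2K-1$. Choosing $p$ to vanish at all nodes but one isolates a single coefficient.

Since $\mathcal I_b(1)=1$, the functional $\mathcal I_b$ is integration against a probability measure $\Pi_b$ on the zeros of $S_b$.

**Step 3: closeness of the observations.** Let $p_b$ be the density of $\vartheta+\sigma_bZ$ modulo $2\pi$, where $\vartheta\sim\Pi_b$ and $Z\sim N(0,1)$. For $|k|<2K$, both densities have $k$th trigonometric moment $m_ke^{-k^2/2}$. For all other $k$, these moments have modulus at most $e^{-k^2/2}$. Thus $\|p_1-p_2\|_\infty=O(e^{-2K^2})$. Both densities are bounded below by an absolute constant, so
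$$\int(\sqrt{p_1}-\sqrt{p_2})^2=O(e^{-4K^2}).\tag{10}$$

**Step 4: the gadget.** We use Lyapunov's convexity theorem in the following form. Given finitely many non-atomic probability measures and a measurable function with values in $[-1,1]$, some $\{\pm1\}$-valued function has the same integral under each measure.

Apply this to the wrapped Gaussians of variance $\sigma_b^2$ centered at the zeros of $S_b$, for $b=1,2$. We obtain $2\pi$-periodic $\{\pm1\}$-valued functions $u$ and $\ell$ with the same integrals as $\sin Kx$ and $-\cos x$, respectively. View them as functions of the first coordinate of $\mathbb R^d$. They do not depend on the world. Set
$$\kappa=\beta e^{-\sigma_2^2(K^2-1)/2}=\Theta(K^{-4}e^{-K^2/2}).$$
In world $b$, take $\Sigma^{(b)}=\sigma_b^2I$ and $\theta=\vartheta e_1+U$. Here $\vartheta\sim\Pi_b$, and $U$ is independent and uniform on $2\pi\{1,\dots,N\}\times[0,N]^{d-1}$. Then
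$$\mathbb E_\xi\psi_b(\theta+\xi)=e^{-\sigma_b^2K^2/2}S_b(\vartheta)=0,$$
which is (G1).

The moments from Step 1 give $\mathbb E\cos\vartheta=0$ and $\mathbb E\cos^2\vartheta\ge0.4$. Hence $\mathbb E(\cos\vartheta)_+\ge0.2$, and so $\Pr(\cos\vartheta\ge0.1)\ge0.1$. Since $\mathbb E_\xi\ell(\theta+\xi)=-e^{-\sigma_b^2/2}\cos\vartheta$, condition (G2) holds with $\rho=1/20$.

**Step 5: conclusion.** Take $T=3200K^2$, so that $q=e^{-4K^2}$. As $N\to\infty$, the law of $\theta+\xi$ is within $o(1)$ of the law of $U+Xe_1$, where $X\sim p_b$ on $[0,2\pi)$ is independent of $U$. Make this replacement in the ideal experiment.

By (10), one tuple then has squared Hellinger distance $O(e^{-4K^2})$ between the two worlds. For $n\le ce^{4K^2}$ and large $N$, the datasets have total variation distance at most $1/5$. Every estimator therefore fails at the accuracy (8), which is
$$\varepsilon_K=\Theta(K^{-8}e^{-K^2/2}).$$
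Moreover, $H=O(K^2)$ and $C^\pi_\infty=O(K^6)$.

Given $\varepsilon$, choose the largest even $K$ with $\varepsilon_K\ge\varepsilon$. Then $K=O(\sqrt{\log(1/\varepsilon)})$. Since $\varepsilon>\varepsilon_{K+2}$, we also have $e^{4K^2}\ge\varepsilon^{-8}e^{-O(K)}$. ∎

### B.5 Proof of Theorem 4

The gadget uses two random functions on a sphere. One is odd and the other has a constant component, yet they look alike on every small cap. Write $\|p\|_{\rm c}$ for the sum of the absolute coefficients of a polynomial $p$.

**Lemma 2.** *There are absolute constants $\tau_0,c'>0$ with the following property. For $\tau\in(0,\tau_0]$ and every integer $L\ge1$, there is an odd polynomial $p$ with $p(1)=1$, $\|p\|_{\rm c}\le256^L$, and*
$$|1-p(z)|\le e^{-c'L/\tau}\qquad\text{for }z\in[1-\tau,1].$$

*Proof.* Let $r=\lfloor1/(8e\tau)\rfloor$. Put $K_0=3$ and $K_j=(2j-1)^2$ for $1\le j\le r$. Let $Y=\sum_{j=0}^rE_j/K_j$, where the $E_j$ are independent standard exponentials. Then $\Pr(Y>s)=p_0(e^{-s})$, where
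$$p_0(z)=\sum_{j=0}^rc_jz^{K_j},\qquad c_j=\prod_{i\ne j}\frac{K_i}{K_i-K_j}.$$
This polynomial is odd, and $p_0(1)=1$.

Differentiating $\cos(\pi\sqrt x/2)=\prod_{i\ge1}(1-x/(2i-1)^2)$ at $x=K_j$ gives
$$\prod_{i\ge1,\,i\ne j}\frac{(2i-1)^2}{|(2i-1)^2-K_j|}=\frac4{\pi\sqrt{K_j}}\qquad(j\ge1).$$
The factors with $i>r$ exceed $1$. Hence $|c_j|\le12/(\pi|K_j-3|)$ for $j\ge1$, and these bounds sum to less than $3.5$. Since $\sum_jc_j=1$, it follows that $\|p_0\|_{\rm c}\le8$.

For $0\le s\le2\tau$, bounding the joint density of the $E_j/K_j$ gives
$$0\le1-p_0(e^{-s})\le\frac{s^r}{r!}\prod_{j=1}^rK_j\le(4sr)^r\le e^{-r}.$$

Now define the odd polynomial
$$P(x)=\int_0^x(1-y^2)^{L-1}dy\Big/\int_0^1(1-y^2)^{L-1}dy.$$
The denominator is at least $1/L$. So $\|P\|_{\rm c}\le L2^{L-1}$, and $0\le1-P(x)\le(2(1-x))^L$ on $[0,1]$. The composition $p=P\circ p_0$ satisfies $\|p\|_{\rm c}\le L2^{L-1}8^{2L-1}\le256^L$. It also satisfies $|1-p|\le(2e^{-r})^L$ on $[1-\tau,1]$. ∎

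**The gadget.** Let $t=(L/d)^{1/3}$ and $\Gamma=dt^2=L/t$. By taking the constant $c$ in the theorem small, we may assume that $t$ is small and $\Gamma$ is large. Apply Lemma 2 with $\tau=98t$. Write $p=p_+-p_-$, separating its positive and negative coefficients.

Define two centered Gaussian fields on the unit sphere:

- $X_{\rm odd}$ has covariance $p_+(\langle e,e'\rangle)$.
- $X_{\rm bias}=g+X_-$, where $g\sim N(0,1)$ and $X_-$ is independent with covariance $p_-(\langle e,e'\rangle)$.

Both $X_{\rm odd}$ and $X_-$ are odd random polynomials, built by contracting $e^{\otimes k}$ with Gaussian tensors. The fields $X_{\rm odd}$ and $X_{\rm bias}$ have the same pointwise variance, which lies in $[1,256^L]$. Whenever $\langle e,e'\rangle\ge1-98t$, their covariances differ by at most $\eta:=e^{-c'\Gamma/98}$.

In world $b$, draw independent fields $X_b\sim X_{\rm odd}$ and $X_{3-b}\sim X_{\rm bias}$. Draw $\theta$ uniformly from $[0,N]^d$, independently of the fields. With $\operatorname{sgn}$ taking values in $\{\pm1\}$, define
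$$\ell_i(x)=\mathbf 1\{0<|x-\theta|^2\le d(1+t)\}\,\operatorname{sgn}X_i\Big(\frac{x-\theta}{|x-\theta|}\Big).$$
Set $u=-\ell_1$, $\ell=(\ell_1+\ell_2)/2$ and $\kappa=2$. Then $\psi_2=\ell_2$, and (G1) holds exactly by oddness.

Let $e$ be uniform on the sphere. Because $X_-$ is odd,
$$\mathbb E_\xi\ell(\theta+\xi)=\tfrac12\Pr\big(|\xi|^2\le d(1+t)\big)\,\operatorname{sgn}(g)\,\Pr\nolimits_e\big(|X_-(e)|<|g|\big).$$
The first probability is at least $1/2$, and $X_-(e)$ has standard deviation at most $16^L$. So the negative part of this quantity has expectation $\Omega(16^{-L})$. The quantity is bounded by $1$, so (G2) holds with $\rho=c''16^{-L}$ for an absolute $c''>0$.

Take $T=\lceil2\Gamma/\rho^2\rceil$, so that $q\le e^{-\Gamma}$. Since $\Gamma\le d\le e^L$, the quantities $H$, $C^\pi_\infty$ and the inverse of (8) are all $e^{O(L)}$.

**One cluster.** Fix $k$ offsets $y_1,\dots,y_k$ independently of $\xi$ and the fields. We compare the laws of $(\ell_1,\ell_2)(\theta+\xi+y_l)$, $l\le k$, in the two worlds.

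Except with probability $2e^{-\Gamma/8}+2ke^{-td/2}$, Gaussian concentration gives
$$\big||\xi|^2-d\big|\le td,\qquad|\langle\xi,y_l\rangle|\le|y_l|\sqrt{td}\quad\text{for all }l.$$
Condition on such a $\xi$. If $|y_l|>3\sqrt{td}$, then $|\xi+y_l|^2>d(1+t)$, so both values are zero. Otherwise, the direction of $\xi+y_l$ is within $2|y_l|/|\xi|\le7\sqrt t$ of the direction of $\xi$. The directions that matter therefore have pairwise inner products at least $1-98t$.

On these directions, the two fields have covariance matrices $A$ and $B$ that differ entrywise by at most $\eta$. Couple them as $A^{1/2}Z$ and $B^{1/2}Z$. The Powers–Størmer inequality [22] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_{\rm tr}$ for positive semidefinite matrices. So their expected squared distance is at most $k^2\eta$.

A sign can differ only if some coordinate of $A^{1/2}Z$ has modulus at most $\eta^{1/3}$, or if the distance exceeds $\eta^{1/3}$. Each coordinate has variance at least $1$, so this has probability at most $2k^2\eta^{1/3}$. Applying the coupling to both fields, the total variation distance for one cluster is at most
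$$D(k):=2e^{-\Gamma/8}+2ke^{-td/2}+4k^2\eta^{1/3}.$$

**The whole experiment.** Consider the ideal experiment of Lemma 1. An evaluation at a move cluster absent from the data hits that cluster's ball with probability $o(1)$. We may therefore take $\ell_1=\ell_2=0$ at all such evaluations.

For a move cluster in the data, we may draw the observed $x$ uniformly on $[0,N]^d$ and set $\theta=x-\xi$. This changes the law by $o(1)$.

Now condition on the source types, the names, the observed coordinates and the estimator's randomness. These have the same law in both worlds. Except with probability $nq$, no source is bad. What remains is an independent triple $(\xi,X_1,X_2)$ for each of at most $n$ observed move clusters.

Switch these triples from world 1 to world 2 one at a time, conditioning on the others. The dataset depends on the switched triple only through $(\ell_1,\ell_2)(x)$, which has five possible values. Each value determines the estimator's list of evaluation points. So all observations are determined by the values of $(\ell_1,\ell_2)$ at a fixed set of at most $5n_{\rm ev}+1$ offsets from $x$.

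The total variation distance between the worlds is therefore at most
$$nq+nD(5n_{\rm ev}+1)+o(1).$$
For a small absolute $c$ and large $N$, this is below $1/5$ when $n+n_{\rm ev}\le e^{c\Gamma}$. The conclusion follows from (8). ∎

### B.6 Proof of Theorem 5

After an invertible linear change of coordinates, both covariances are diagonal. Since they are incomparable, we may order the coordinates so that
$$\Sigma^{(1)}_{11}>\Sigma^{(2)}_{11},\qquad\Sigma^{(1)}_{22}<\Sigma^{(2)}_{22}.$$
Let $\bar\Sigma$ be their entrywise maximum. In world $b$, draw $\theta\sim N(0,\bar\Sigma-\Sigma^{(b)})$. Then $\theta_b=0$, while $\theta_{3-b}$ is a nondegenerate centered Gaussian. Set
$$u(x)=-\operatorname{sgn}x_1,\qquad\ell(x)=\tfrac12(\operatorname{sgn}x_1+\operatorname{sgn}x_2),\qquad\kappa=2.$$
We have $\psi_2(x)=\operatorname{sgn}x_2$, so (G1) holds by symmetry. The event $\theta_{3-b}\le-1$ gives (G2) for some $\rho>0$ depending only on the two matrices.

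In both worlds, $\theta+\xi\sim N(0,\bar\Sigma)$, and the candidates are the same fixed functions. By Lemma 1, the datasets have total variation distance at most $ne^{-\rho^2T/2}+o(1)$. With $H=2T+2$, this is below $1/5$ for $n\le e^{cH}$, large $H$ and large $N$. Lemma 1 also gives $C^\pi_\infty=O(H^3/\rho)$, and the accuracy (8) is $\Theta(H^{-2})$. ∎
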